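\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\sbw}{\mathrm{sbw}}
\newcommand{\un}{\mathrm{unadj}}

\title{A Short Proof of Valid Inference for\\ Stable Balancing Weights in Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Irish, Zubizarreta, and Luedtke (2026) use stable balancing weights to adjust for covariates when estimating any Hadamard differentiable estimand in a randomized trial. Their main theorem gives asymptotic normality and consistency of the bootstrap standard error. Its proof differentiates a chain of five maps, using Hardy--Krause variation and multivariate integration by parts. We replace that development with one elementary lemma, based on an exact identity for the error of a balanced mean. The lemma applies to the nonnegative weights used in practice, so normality and bootstrap validity follow at once from the delta method. Variance reduction takes one covariance calculation. We also supply a missing step for the standard error, which is consistent whenever the number of resamples tends to infinity subexponentially in the sample size. This range cannot be enlarged in general.
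\end{abstract}

\section{Introduction}

We give a short proof of the main theorem of \citet{izl}, hereafter IZL, and of its companion on variance reduction. The proof uses two properties of the weights: they balance linear functions of the covariates, and they are themselves such functions.

Stable balancing weights (SBWs) are the least variable nonnegative weights that attain prescribed covariate means \citep{zub}. IZL match each arm of a trial to the pooled means and evaluate the estimand at the two weighted distributions. To analyze the result, they differentiate the conditional-law map, a projection, the balancing coefficient, and the reweighting map, and compose these with the estimand. They measure perturbations by the supremum norm of distribution functions, so covariate moments have to be controlled through integration by parts. A further argument restores the nonnegativity constraint. The proof passes through more than a dozen intermediate results.

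Our starting point comes from survey sampling. Least-squares calibration weights reproduce a regression estimator \citep{ds}, whose error can be written exactly in terms of weighted population residuals \citep{ssw}. For the average treatment effect, the regression estimator is that of \citet{lin}. \citet[Lemma~2.1]{pour} uses a similar exact identity for self-normalized importance weights. We apply the residual identity to all threshold indicators at once, in a norm that already includes the covariate moments. Choosing a norm to obtain Fr\'echet differentiability is also an established idea \citep{dudley}.

Related limit theorems are available for other weights and designs. \citet{sw} and \citet{sae} treat calibrated empirical processes and their bootstrap under two-phase sampling. \citet{lou} obtain the same influence function as here, and a guaranteed efficiency gain, for empirical likelihood weights in trials. Like IZL, they linearize the coefficient that determines the weights. Our argument needs only the continuity of that coefficient.

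The standard error raises a separate issue. IZL deduce its consistency from convergence of the bootstrap distribution, but that implication is known to fail \citep{ghosh,hahn}. The usual remedies are to truncate the replicates \citep{shao} or to bound their higher moments \citep{kato}. We use both devices inside the proof and leave the algorithm unchanged.

This note makes three contributions:
\begin{enumerate}
\item We derive asymptotic normality and bootstrap validity from one lemma and the textbook Donsker and delta-method theorems that IZL also use.
\item We prove consistency of the bootstrap standard error with no moment assumption on the estimator, for a sharp range of resample counts.
\item We prove variance reduction without IZL's assumption that the derivative splits into arm-specific parts.
\end{enumerate}

\section{Setup}

\subsection{Sample and estimands}

The data are $n$ independent copies of $Z=(X,A,Y)\sim P$. The covariate vector $X=(X^{(0)},\dots,X^{(q)})^\top$ includes the intercept $X^{(0)}=1$, and the treatment $A\in\{0,1\}$ is independent of $X$. The outcome $Y$ is a Euclidean vector, with unordered categories coded by indicators. All laws of $Z$ below live on a fixed sample space $\mathcal X\times\{0,1\}\times\mathcal Y$. Write $Qf=Q[f]=\int f\,dQ$, $I_a=\mathbf 1\{A=a\}$, and $\pi_a=PI_a$. Let $P_a$ be the law of $(X,Y)$ in arm $a$, $P_n$ the empirical law of the data, and $P_n^*$ that of a bootstrap resample. A star on $\E$, $\Var$, or $\Pr$ means conditioning on the data.

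Let $\cV$ be the class of indicators $\mathbf 1\{x\le s,\,y\le t\}$. Thresholds may be infinite, so $1\in\cV$. A law of $(X,Y)$ is identified with its distribution function, an element of $\ell^\infty(\cV)$. The estimand is $\psi=\Psi(P_0,P_1)$, where $\Psi$ maps a subset of $\ell^\infty(\cV)^2$ to $\mathbb R^d$. Functionals that use only some thresholds are included, by composition with restriction.

A map $\phi$ is \emph{Hadamard differentiable} at $\theta$ tangentially to a closed subspace $\HH$ if there is a continuous linear map $\dot\phi$ on $\HH$ such that
\[
\frac{\theta_m-\theta}{t_m}\to h\in\HH
\quad\Longrightarrow\quad
\frac{\phi(\theta_m)-\phi(\theta)}{t_m}\to\dot\phi h
\]
for all $\theta_m$ in the domain of $\phi$ and all $0<t_m\to0$.

\subsection{Illustration of the approach}

Consider the mean outcome in arm $a$, estimated by $P_n[I_awY]$. Suppose that the weight $w$ is linear in $X$ and achieves balance, $P_n[I_awX]=P_nX$. Write $Y=\mu+r$, where $\mu$ is the population least-squares fit of $Y$ on $X$ in that arm. Balance gives $P_n[I_aw\mu]=P_n\mu$, the normal equations give $P[I_awr]=0$, and randomization gives $P\mu=P_aY$. Hence
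\[
P_n[I_awY]-P_aY=(P_n-P)[\mu+I_awr].
\]
The estimated weight now appears only inside $P_n-P$. To replace it by its limit $1/\pi_a$, it is enough to know that its coefficients converge. The general proof is this calculation with $v\in\cV$ in place of $Y$.

\section{Algorithm}

We state the construction of IZL for an arbitrary law $Q$. In arm $a$, choose a function $w$ of $Z$ to
\begin{equation}\label{eq:program}
\text{minimize } Q[I_aw^2]\quad\text{subject to}\quad Q[I_awX]=QX,\quad w\ge0,
\end{equation}
and set
\[
S_a(Q)v=Q[I_awv],\qquad S=(S_0,S_1),\qquad \Phi=\Psi\circ S.
\]
If \eqref{eq:program} is infeasible or $\Psi$ is undefined at $S(Q)$, then $\Phi(Q)$ may be any fallback value. We take the resulting statistics to be measurable.

The SBW estimator is $\widehat\psi=\Phi(P_n)$. To see that this is Algorithm~1 of IZL, let $N_a=nP_nI_a$ and rescale the weights to $(N_a/n)w(Z_i)$. The intercept constraint fixes their mean at one, so minimizing their second moment minimizes their variance. By strict convexity, IZL's weights also agree on tied observations.

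Algorithm~2 of IZL draws $B$ conditionally independent copies of $\widehat\psi^*=\Phi(P_n^*)$. Let $\widehat V_B$ be their sample covariance matrix. For $d=1$, the reported standard error is $\widehat V_B^{1/2}$. We write $\widehat V_\infty=\Var^*\widehat\psi^*$.

\section{Theoretical properties of the SBW estimator}

We measure the distance between laws of $Z$ by the norm $\|\cdot\|$ of $\ell^\infty(\cF)$, where
\[
\cF=\{I_aX^{(j)}X^{(k)}v:\ a\in\{0,1\},\ 0\le j,k\le q,\ v\in\cV\}.
\]
Each plug-in estimator under study is understood to exist near $P$: for empirical laws in some neighborhood of $P$, its pair of arm-specific distributions lies in the domain of $\Psi$.

The conditions on the trial are that (i) $0<\pi_1<1$, (ii) $\mathcal X$ is bounded, and (iii) the matrix $P[XX^\top]=P_a[XX^\top]$ is nonsingular. Define the least-squares coefficient, fit, and residual of $v\in\cV$ in arm $a$ by
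\[
\beta_{a,v}=P[XX^\top]^{-1}P_a[Xv],\qquad \mu_{a,v}=\beta_{a,v}^\top X,\qquad r_{a,v}=v-\mu_{a,v}.
\]
With $\G$ the $P$-Brownian bridge, define $W=(W_0,W_1)$ by
\[
W_a(v)=\G[\mu_{a,v}+I_ar_{a,v}/\pi_a].
\]
The condition on the estimand is that (iv) $\Psi$ is Hadamard differentiable at $(P_0,P_1)$ tangentially to some closed subspace $\HH$ that contains $W$ almost surely. The closed span of the SBW directions of IZL is one such subspace (Appendix~\ref{app:tangent}).

\begin{theorem}[Asymptotic normality and bootstrap consistency]\label{thm:main}
Assume (i)--(iv). Then $\Sigma_\sbw=\Var(\dot\Psi W)$ is finite, and:
\begin{enumerate}
\item[(a)] $\sqrt n(\widehat\psi-\psi)\rightsquigarrow N(0,\Sigma_\sbw)$;
\item[(b)] $\sqrt n(\widehat\psi^*-\widehat\psi)\rightsquigarrow N(0,\Sigma_\sbw)$ given the data, in probability;
\item[(c)] $n\widehat V_B\to\Sigma_\sbw$ in probability whenever $B=B_n\to\infty$ and $\log B_n=o(n)$. If $\Phi$ is bounded, this holds for every $B_n\to\infty$ and for $B=\infty$.
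\end{enumerate}
\end{theorem}

This is Theorem~1 of IZL together with its multivariate version, with two points made precise. First, their formal differentiability condition names a cone of directions, whereas their use of the delta method needs a tangent set that carries the Gaussian limit, as in (iv). Second, they do not say how $B$ depends on $n$. Appendix~\ref{app:conditions} shows that neither clarification can be dropped. Part (a) is false if differentiability is required only along the cone. If $\log B_n$ is not $o(n)$, part (c) can fail even for a ratio of means of bounded outcomes.

The proof is in Appendix~\ref{app:proofs}. The residual identity shows that $S$ is Fr\'echet differentiable at $P$, and the delta method gives (a) and (b). For (c), differentiability bounds the replicates whose resamples lie near $P$, and the other resamples are exponentially rare.

The unadjusted estimator is the special case in which only the intercept is balanced. Its limit process is $W^\un_a(v)=\G[I_a(v-P_av)/\pi_a]$. As in IZL, its asymptotic variance is computed from the derivative of $\Psi$, so the comparison requires differentiability in these directions. Let $\Delta=\G[(A-\pi_1)(X-PX)]$ denote the limiting covariate imbalance.

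\begin{theorem}[Asymptotic variance reduction]\label{thm:var}
Assume (i)--(iii), and assume (iv) with $W^\un$ in place of $W$. Then (iv) itself holds, and the unadjusted estimator is asymptotically normal with covariance
\[
\Sigma_\un=\Sigma_\sbw+\Var\{\dot\Psi(W^\un-W)\}.
\]
The last term is positive semidefinite, and it vanishes exactly when $\dot\Psi W^\un$ is uncorrelated with $\Delta$.
\end{theorem}

\section{Discussion}

Three choices account for the shorter proof. Putting the covariate moments in the norm removes the need for Skorokhod spaces, Hardy--Krause variation, and integration by parts. Subtracting the population regression avoids differentiating the conditional laws and the weights, and it gives the derivative in the form that the variance comparison needs. Defining the functional by the constrained program handles nonnegativity once, for the sample and all resamples. The argument relies on exact balance, a fixed number of covariates, and simple randomization. We have not considered the extensions beyond this setting that IZL propose.

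\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{\LARGE Appendices}

\section{Theoretical results}\label{app:proofs}

\subsection{Standard tools}

The class $\cF$ is a finite union of classes $g\cV$, each with $g$ a fixed bounded function. It is therefore a uniformly bounded VC-subgraph class \citep[Example~2.6.1 and Lemma~2.6.18]{vw}. Approximating thresholds from above by rationals shows that it is pointwise measurable. We use three general facts about such classes, the last only for part (c).
\begin{enumerate}
\item[(F1)] \emph{Donsker theorem.} In $\ell^\infty(\cF)$, $\sqrt n(P_n-P)$ converges weakly to the tight centered Gaussian process $\G$ with covariance $P[fg]-Pf\,Pg$. So does $\sqrt n(P_n^*-P_n)$ given the data, in probability \citep[Theorems~19.14 and~23.7]{vdv}.
\item[(F2)] \emph{Delta method.} Let an $\mathbb R^d$-valued map $\phi$, defined at $P$ and at the empirical laws, be Hadamard differentiable at $P$ tangentially to a subspace that contains $\G$ almost surely. Then $\sqrt n\{\phi(P_n)-\phi(P)\}$ converges weakly to the centered normal vector $\dot\phi\G$. So does $\sqrt n\{\phi(P_n^*)-\phi(P_n)\}$ given the data, in probability \citep[Theorems~20.8 and~23.9]{vdv}.
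\item[(F3)] \emph{Tail bound.} There are $C,c>0$, depending only on $\cF$, such that the empirical law $Q_n$ of $n$ independent draws from any $Q$ satisfies $\Pr(\sqrt n\|Q_n-Q\|>t)\le Ce^{-ct^2}$ for all $t>0$ \citep[Theorems~2.6.7 and~2.14.9]{vw}.
\end{enumerate}

\subsection{Differentiability of the weighting map}

The coefficients $\beta_{a,v}$ are bounded uniformly in $v$. Thus $\mu_{a,v}$, $I_ar_{a,v}$, and the coordinates of $I_aXr_{a,v}$ each expand into a fixed number of members of $\cF$, with uniformly bounded coefficients. Applying $h\in\ell^\infty(\cF)$ term by term, we obtain a bounded linear map $L:\ell^\infty(\cF)\to\ell^\infty(\cV)^2$,
\[
(Lh)_a(v)=h[\mu_{a,v}+I_ar_{a,v}/\pi_a],\qquad\text{with}\qquad L\G=W.
\]

\begin{lemma}[Linearization]\label{lem}
Assume (i)--(iii). For every law $Q$ close enough to $P$, program \eqref{eq:program} has a solution, unique $Q$-almost surely on $\{A=a\}$. Moreover, $S(P)=(P_0,P_1)$ and, in $\ell^\infty(\cV)^2$,
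\[
S(Q)=(P_0,P_1)+L(Q-P)+o(\|Q-P\|).
\]
\end{lemma}

\begin{proof}
Put $\alpha(Q)=Q[I_aXX^\top]^{-1}QX$ and $w=\alpha(Q)^\top X$. The moments in this formula are continuous for $\|\cdot\|$, and $P[I_aXX^\top]=\pi_aP[XX^\top]$ is nonsingular. So $\alpha$ is defined and continuous near $P$. Since $PX$ is the first column of $P[XX^\top]$, we have $\alpha(P)^\top X=1/\pi_a$. As $\mathcal X$ is bounded, $w$ is positive on $\mathcal X$ for $Q$ near $P$. It satisfies the balance constraint by construction. Any other feasible $\tilde w$ has $Q[I_a(\tilde w-w)X]=0$, and hence
\[
Q[I_a\tilde w^2]=Q[I_aw^2]+Q[I_a(\tilde w-w)^2].
\]
Thus $w$ is the unique solution.

Fix $v$ and drop the subscripts on $\mu$ and $r$. Balance gives $Q[I_aw\mu]=Q\mu$. The normal equations $P_a[Xr]=0$ give $P[I_awr]=0$ and $P_av=P_a\mu=P\mu$. Therefore
\begin{align*}
S_a(Q)v-P_av&=(Q-P)[\mu+I_awr]\\
&=\{L(Q-P)\}_a(v)+\{\alpha(Q)-\alpha(P)\}^\top(Q-P)[I_aXr].
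\end{align*}
In the last term, the first factor tends to zero as $Q\to P$, and the second is $O(\|Q-P\|)$ uniformly in $v$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Regard $\Phi$ as a map on $P$ and the empirical laws. Suppose that $(Q_m-P)/t_m\to h$ with $0<t_m\to0$ and $Lh\in\HH$. Lemma~\ref{lem} gives $\{S(Q_m)-S(P)\}/t_m\to Lh$, and then (iv) gives $\{\Phi(Q_m)-\psi\}/t_m\to\dot\Psi Lh$. So $\Phi$ is Hadamard differentiable at $P$ tangentially to $L^{-1}\HH$, which contains $\G$ almost surely. Now apply (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By taking linear combinations, we may assume $d=1$.

\medskip\noindent\textbf{Step 1: A local bound.} There are $K,\epsilon>0$ such that
\begin{equation}\label{eq:local}
|\Phi(Q)-\psi|\le K\|Q-P\|\quad\text{for all empirical $Q$ with }\|Q-P\|\le\epsilon.
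\end{equation}
Otherwise, choose $Q_m$ with $0<\|Q_m-P\|\le m^{-2}$ and $|\Phi(Q_m)-\psi|>t_m:=m\|Q_m-P\|$. Then $t_m\to0$ and $(Q_m-P)/t_m\to0$, which contradicts differentiability in the direction $h=0$.

\medskip\noindent\textbf{Step 2: Truncation.} Let $R=\sqrt n\|P_n-P\|$ and $R^*=\sqrt n\|P_n^*-P_n\|$, and set
\[
T=\sqrt n(\widehat\psi^*-\widehat\psi),\qquad U=T\,\mathbf 1\{R+R^*\le\epsilon\sqrt n\}.
\]
By \eqref{eq:local}, $|U|\le K(2R+R^*)$. Applying (F3) to $P$, and conditionally to $P_n$, gives
\begin{equation}\label{eq:trunc}
\E^*U^4=O_P(1),\qquad \Pr(U\ne T)\le2Ce^{-c\epsilon^2n/4}.
\end{equation}
In particular, $U$ has the conditional limit law in (b). For $j=1,2$, clipping $U$ to $[-M,M]$ turns $U^j$ into a bounded Lipschitz function of $U$ and changes $\E^*U^j$ by at most $M^{j-4}\E^*U^4$. Letting $n\to\infty$ and then $M\to\infty$ shows that $\Var^*U\to\Sigma_\sbw$ in probability.

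\medskip\noindent\textbf{Step 3: The replicates.} Given the data, the sample variance of the $B$ copies of $U$ has mean $\Var^*U$ and variance at most a universal constant times $\E^*U^4/B$. It therefore converges in probability to $\Sigma_\sbw$. By \eqref{eq:trunc}, it equals $n\widehat V_B$ outside an event of probability at most $2BCe^{-c\epsilon^2n/4}$, which tends to zero when $\log B=o(n)$.

If $\Phi$ is bounded, then $\E^*T^4\le\E^*U^4+O(n^2)\Pr^*(U\ne T)=O_P(1)$. The moment arguments then apply to $T$ itself, and no union bound is needed.
\end{proof}

The next proof applies the usual projection argument for covariate adjustment \citep{tsiatis}, which IZL also use, directly to the limit process.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The proof of Theorem~\ref{thm:main}(a), with only the intercept balanced, gives the limit $\dot\Psi W^\un$ for the unadjusted estimator. Let $D=W^\un-W$. Since $\mu_{a,v}-P_av=\beta_{a,v}^\top(X-PX)$ and $\G$ vanishes on constants,
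\[
D_a(v)=\G[(I_a/\pi_a-1)(\mu_{a,v}-P_av)]=\frac{2a-1}{\pi_a}\,\beta_{a,v}^\top\Delta.
\]
Thus $D$ is a linear function of $\Delta$. Also,
\[
\E[W_a(v)\Delta]=P[(A-\pi_1)\mu_{a,v}(X-PX)]+(a-\pi_1)P_a[r_{a,v}(X-PX)]=0.
\]
The first term vanishes by randomization, and the second by the normal equations. The pair $(W,\Delta)$ is tight and jointly Gaussian, so $W$ is independent of $\Delta$ and hence of $D$.

By symmetry, $W-D$ has the same law as $W+D=W^\un$. Both lie in $\HH$ almost surely, and therefore so do $W$ and $D$. This gives (iv), and it shows that $\dot\Psi W^\un=\dot\Psi W+\dot\Psi D$ is a sum of independent terms, whose covariances add. The first term is independent of $\Delta$ and the second is linear in $\Delta$. So the second vanishes exactly when the sum is uncorrelated with $\Delta$.
\end{proof}

\section{Additional details on the conditions}\label{app:conditions}

This appendix compares our statement with that of IZL. It is not used in the proofs above. In both counterexamples $\pi_1=1/2$ and $X=1$, so that $S_a(Q)$ is simply the conditional law in arm $a$.

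\subsection{The tangent set}\label{app:tangent}

In our notation, the tangent set in Appendix~F.1.7 of IZL is the cone
\[
\mathcal T=\{tL(Q-P):t>0,\ Q\in\mathcal P\},
\]
where $\mathcal P$ is a class of laws that contains the empirical laws. They define $\dot\Psi$ on the closed span of $\mathcal T$. This span contains $L\{\sqrt n(P_n-P)\}$ for every $n$, so by (F1) and the portmanteau theorem it contains $W$ almost surely. Differentiability tangentially to the span therefore implies (iv).

Differentiability along the cone alone does not suffice. Let $Y$ be uniform on $[0,1]$ in both arms. For a pair of laws $(Q_0,Q_1)$, let $g(y)=Q_1(Y\le y)-y$ on $[0,1]$, and define
\[
J_k(g)=\frac1{\sqrt k}\sum_{j=1}^k\Bigl|g\Bigl(\frac jk\Bigr)-g\Bigl(\frac{j-1}k\Bigr)\Bigr|,
\qquad
\Psi(Q_0,Q_1)=\inf_{k\ge k_0}\{J_k(g)+k\|g\|_\infty^2\}.
\]
Here $k_0\ge2$ is chosen so that $\sum_{k\ge k_0}e^{-k/288}\le1/2$. Then $\Psi\ge0$ and $\psi=0$. If $g_m/t_m\to h$ uniformly, the upper limit of the difference quotients of $\Psi$ is at most $\inf_{k\ge k_0}J_k(h)$. This is zero when $h$ has bounded variation, as every direction in $\mathcal T$ does. So $\Psi$ is differentiable along $\mathcal T$, with derivative zero.

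Now condition on the assignments. Let $N=N_1$, and let $G=\sqrt N g$ be the uniform empirical process of the treated outcomes. For $k_0\le k\le\sqrt N$, each increment $\zeta$ in $J_k(G)$ is a centered binomial count divided by $\sqrt N$, with $\E\zeta^2\ge1/(2k)$ and $\E\zeta^4\le4/k^2$. H\"older's inequality gives $\E|\zeta|\ge(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}$, and so $\E J_k(G)\ge1/6$.

Changing one outcome changes $J_k(G)$ by at most $b=2/\sqrt{Nk}$. The inequality of \citet{mcd} bounds the probability of falling $t$ below the mean by $\exp\{-2t^2/(Nb^2)\}$. Hence $\Pr\{J_k(G)<1/12\}\le e^{-k/288}$. For $k>\sqrt N$, we have $\sqrt N\,k\|g\|_\infty^2\ge\|G\|_\infty^2$. With probability at least $1/2$, therefore,
\[
\sqrt n\,\widehat\psi\ge\sqrt N\,\widehat\psi\ge\min\{1/12,\,G(1/2)^2\}.
\]
Since $G(1/2)$ has a nondegenerate normal limit, $\sqrt n\,\widehat\psi$ does not tend to zero in probability. Being nonnegative, it has no centered normal limit.

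\subsection{The number of resamples}

Fix $0<p<1/4$. Let $Y=1$ in the treated arm. In the control arm, let $Y=0$ with probability $1-2p$, and otherwise let $Y=\exp(-\xi^{-2})$ with $\xi$ uniform on $(0,1)$. Take $\Psi(Q_0,Q_1)=Q_1Y/Q_0Y$. Condition (iv) holds because $P_0Y>0$ and the mean of a law on $[0,1]$ is a continuous affine function of its distribution function.

Let $\widehat p\to p$ be the fraction of participants who are controls with a positive outcome. With probability tending to one, the smallest of these outcomes is at most $\exp(-n^{3/2})$. Consider the resamples that contain this participant exactly once, no other control with a positive outcome, and at least one treated participant. Each has $\widehat\psi^*\ge\exp(n^{3/2})$. Their total conditional probability is
\[
(1-\widehat p)^{n-1}-(1-\widehat p-N_1/n)^{n-1},
\]
which exceeds $e^{-2pn}$ with probability tending to one.

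Suppose that $B\ge e^{3pn}$. By Chebyshev's inequality, with probability tending to one, such resamples make up a fraction at least $e^{-2pn}/2$ of the $B$ draws. By parts (a) and (b), at least half of the replicates lie within $1$ of $\psi$, also with probability tending to one. Writing the sample variance as a sum over pairs gives
\[
\widehat V_B\ge\tfrac14e^{-2pn}\{\exp(n^{3/2})-\psi-1\}^2\to\infty.
\]
The same bound holds for $\widehat V_\infty$. If $\limsup n^{-1}\log B_n>0$, we can choose $p$ so that $B_n\ge e^{3pn}$ along a subsequence. The growth condition in Theorem~\ref{thm:main}(c) is therefore necessary for consistency over the class of problems that satisfy (i)--(iv).

\end{document}
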